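\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mat}[1]{\mathsf{#1}}

\title{Solving non-singular quasiseparable systems of fixed order\\
in linear time with a constant number of registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elimination solves a banded or quasiseparable linear system in time linear in
its dimension $n$, but stores a linear number of intermediate values.
Checkpointing avoids most of this storage at the price of a superlinear running
time. We show that, for a fixed order of quasiseparability, no such price has to
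be paid. Let the matrix be non-singular, of order $s$, and given by a read-only
sequentially semiseparable generator, and let the output be write-only.
Over any field, the system is solved with $O(s^2)$ registers and $O(ns^\omega)$
field operations, each input being read at most $s+1$ times. This number of
passes is optimal: in characteristic zero or larger than $s+1$, and for
infinitely many $n$, $s$ passes require $n^{1/s}/s-O(\log n)$ bits of memory.
Linear time remains achievable in finite precision. For a normalized real
generator and a known bound $\kappa$ on the norm of the inverse, accuracy
$\varepsilon$ is reached in $O(ns^4)$ operations on $O(s^2)$ words of
$O(\log(n\kappa/\varepsilon))$ bits. The first algorithm rests on the rank
profile matrix, and the second on a real valued substitute for it.
As a consequence, in exact real arithmetic, the gradient of any differentiable
recurrence with $s$ state variables, with respect to the controls of all its
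steps, is computed in $O(s^2)$ registers by evaluating each step and its
Jacobian at most $s+1$ times. The steps need not be invertible.
\end{abstract}

\section{Introduction}

We study the memory needed to solve a linear system $\mat{A}x=y$ whose matrix is
quasiseparable. This class, introduced by \citet{EG99}, contains the banded
matrices and their inverses. It describes one-dimensional boundary value
problems and time-varying linear systems \citep{DV98}.

\begin{definition}
An $n\times n$ matrix $\mat{A}$ is $(r_L,r_U)$-quasiseparable when, for each
$k$, the block $\mat{A}_{k+1..n,1..k}$ has rank at most $r_L$ and the block
$\mat{A}_{1..k,k+1..n}$ has rank at most $r_U$. We call $s=\max(r_L,r_U,1)$ its
order.
\end{definition}

Such a matrix has generators of size $O(ns)$, and the main operations on them
take time linear in $n$; see \citet{CDG05} for the numerical setting and
\citet{PS18,PSV23} for the exact one. The solvers make a forward sweep, record a
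factorization, and consume it in a backward sweep. This record has linear size,
even when the input can be regenerated on demand and the solution is used as it
is produced. There are two classical ways to do without it.

\paragraph{Checkpointing}
One can store a few states of the forward sweep and recompute the others. For
band matrices, this idea appears in the minimal storage elimination of
\citet{ESS77}. Its general form is due to \citet{Gri92}, in the context of the
reverse mode of differentiation. For a fixed order it takes time $O(n\log n)$
with $O(\log n)$ stored states, or time $\Theta(n^{1+1/c})$ with a fixed number
$c$ of them. Griewank's schedules are optimal among those that only store and
recompute states \citep{GPR96}.

\paragraph{Marching}
If an outermost diagonal of a band matrix has no zero entry, the equations form
a recurrence. One sweep finds its initial values and a second one lists the
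solution \citep[see e.g.][]{BR77}. \citet{KKF24} compute gradients in a similar
way when the Jacobians can be inverted. These methods break down at singular
steps, and in finite precision they may lose $\Theta(n)$ digits on well
conditioned systems. Solving a local problem around each unknown is stable, but
the decay bounds of \citet{DMS84} call for windows whose length grows with the
condition number and with the accuracy.

\paragraph{Context and motivation}
\citet{PS18} connected quasiseparability to the rank profile matrix of
\citet{DPS15}. They observed that a matrix of order $s$ may have many pivots,
but that at most $s$ of them lie in any one off-diagonal block. This is why
their Bruhat generator has size $O(ns)$, whereas their recursive generator has
size $O(ns\log\frac ns)$. They left its numerical use as future work.
Checkpointing owes its logarithm to the same kind of recursive splitting, and we
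ask whether counting pivots removes it there too, in exact and in rounded
arithmetic. For general matrices, solvers working in nearly linear space are
studied by \citet{LNY25}.

\paragraph{Contribution}
Let $\mat{A}$ be non-singular and given by a sequentially semiseparable
generator. The input is read-only and the output is write-only. We prove the
following results; all algorithms are deterministic.
\begin{enumerate}
\item Over any field, $O(s^2)$ registers and $\min(r_L,r_U)+1$ readings of each
input suffice to solve the system, in $O(ns^\omega)$ field operations
(Theorem~\ref{th:exact}). No genericity is assumed.
\item Over the reals, if the blocks of the generator and the right-hand side have
norm at most one and a bound $\kappa\geq\|\mat{A}^{-1}\|$ is known, accuracy
$\varepsilon$ is reached with $O(s^2)$ words of $O(\log(n\kappa/\varepsilon))$
bits and $O(ns^4)$ operations (Theorem~\ref{th:real}). In particular, systems of
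fixed bandwidth and polynomial condition number are solved to inverse polynomial
accuracy in linear time and $O(\log n)$ bits simultaneously.
\item In characteristic zero or larger than $s+1$, there are matrices of order
$s$, for infinitely many $n$, on which $o(n^{1/s})$ bits of memory force
$(s+1-o(1))n$ readings of the right-hand side (Theorem~\ref{th:lower}). The
memory needed thus falls from a power of $n$ to a constant number of registers
between $s$ and $s+1$ passes. For hierarchical low rank matrices, linear time in
polylogarithmic space is impossible (Corollary~\ref{cor:hier}).
\item In exact real arithmetic, the gradient of a recurrence of length $N$ with
$s$ state variables is obtained in time linear in $N$, with $O(s^2)$ or even
$O(s)$ registers (Theorem~\ref{th:grad}).
\end{enumerate}
Table~\ref{tab} compares the methods. The gain concerns the dependence on $n$:
when $s$ is large compared with $\log n$, checkpointing makes fewer passes.

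\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Time & Registers & Restriction\\
\midrule
Elimination & $O(n)$ & $O(n)$ & \\
Checkpointing & $O(n\log n)$ & $O(\log n)$ & \\
$c$ checkpoints & $O(n^{1+1/c})$ & $O(1)$ & \\
Marching & $O(n)$ & $O(1)$ & exact, invertible steps\\
Theorem~\ref{th:exact} & $O(n)$ & $O(1)$ & exact\\
Theorem~\ref{th:real} & $O(n)$ & $O(1)$ & $O(\log(n\kappa/\varepsilon))$-bit words\\
\bottomrule
\end{tabular}
\caption{Solving a non-singular system of fixed quasiseparable order.}\label{tab}
\end{table}

The closest precedent that we know for the first result is a lemma of
\citet{HU67}, by which a two-way finite automaton can retrace the run of a
one-way automaton. Over a fixed finite field it gives linear time in small
space, with a number of passes that grows with the number of possible
elimination states. Reading ahead until an unknown is determined is also the
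principle of inversion with delay for time-invariant systems \citep{SM69}. The
lower bound combines the method of \citet{BC82} with a charging argument over a
tree of intervals, in the manner of \citet{PD06}.

\paragraph{Outline}
Section~\ref{sec:prelim} reduces the problem to block bidiagonal systems.
Section~\ref{sec:exact} solves these over a field and Section~\ref{sec:real} in
finite precision. Section~\ref{sec:lower} proves the lower bound and
Section~\ref{sec:grad} treats gradients.

\paragraph{Notations}
Norms are Euclidean or spectral, and logarithms are in base two. A quadratic form
is identified with its symmetric matrix, and $\preceq$ is the positive
semidefinite order. We fix $2<\omega\leq3$ such that $d\times d$ matrices can be
multiplied in $O(d^\omega)$ operations and $O(d^2)$ space. Echelon forms are then
computed within the same bounds \citep{JPS13}. In exact arithmetic, a register
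holds a field element or an index, and a zero test counts as an operation. The
input and the output are not counted in the memory.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sequentially semiseparable generators}

Cut $x$ and $y$ into $N=\lceil n/s\rceil$ slices of length at most $s$. Every
$(r_L,r_U)$-quasiseparable matrix has a sequentially semiseparable (SSS)
generator \citep{DV98,CDG05}. This is a family of matrices such that
$\mat{A}x=y$ holds if and only if there are vectors $f_i,g_i$ with
\begin{equation}\label{eq:sss}
\begin{aligned}
\mat{P}_if_{i-1}+\mat{D}_ix_i+\mat{U}_ig_i&=y_i,\\
f_i-\mat{R}_if_{i-1}-\mat{Q}_ix_i&=0,\\
g_{i-1}-\mat{W}_ig_i-\mat{V}_ix_i&=0,
\end{aligned}
\qquad 1\leq i\leq N.
\end{equation}
Here $f_i$ has length at most $r_L$, $g_i$ has length at most $r_U$, and
$f_0,g_0,f_N,g_N$ are empty. A real generator is \emph{normalized} if all its
matrices have norm at most one. A band matrix is read directly in this format,
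by taking $f_i=x_i$ and $g_{i-1}=x_i$, and the generator is then normalized as
soon as $\|\mat{A}\|\leq1$.

\subsection{Chain systems}

\begin{definition}
A chain system of width $d$ is a square non-singular system $\mat{T}z=c$ of the
form
\[
\mat{E}_iz_{i-1}+\mat{F}_iz_i=c_i,\qquad 1\leq i\leq N,
\]
where $z_0$ is empty and each $z_i$ and $c_i$ has length at most $d$. The triple
$(\mat{E}_i,\mat{F}_i,c_i)$ is its $i$-th record. The excess $\nu_k$ is the number
of scalar unknowns in $z_1,\dots,z_k$ minus the number of scalar equations in the
first $k$ records.
\end{definition}

The blocks are rectangular in general, so that forward substitution does not
apply.

\begin{lemma}\label{lem:embed}
If $\mat{A}$ is non-singular, then~\eqref{eq:sss} is a chain system in
$z_i=(x_i,f_i,g_i)$, of width $3s$ and with $\nu_k\leq r_U$ for all $k$. If
moreover the generator is normalized and $\|\mat{A}^{-1}\|\leq\kappa$ with
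$\kappa\geq1$, then $\|\mat{T}\|\leq3$ and $\|\mat{T}^{-1}\|\leq4N^2\kappa$.
\end{lemma}

\begin{proof}
The $i$-th record adds $\dim g_i-\dim g_{i-1}$ to the excess. Hence
$\nu_k=\dim g_k$ and the system is square. Up to permutations,
\[
\mat{T}=\begin{bmatrix}\mat{D}&\mat{P}&\mat{U}\\
-\mat{Q}&\mat{I}-\mat{R}&0\\-\mat{V}&0&\mat{I}-\mat{W}\end{bmatrix},
\]
where each of the seven letters is a block diagonal or shifted block diagonal
matrix, and $\mat{R}^N=0$, $\mat{W}^N=0$. Let $\mat{X}=(\mat{I}-\mat{R})^{-1}$
and $\mat{Y}=(\mat{I}-\mat{W})^{-1}$. The Schur complement
$\mat{D}+\mat{PXQ}+\mat{UYV}$ equals $\mat{A}$, so that
\[
\mat{T}^{-1}=\operatorname{Diag}(0,\mat{X},\mat{Y})+
\begin{bmatrix}\mat{I}\\\mat{XQ}\\\mat{YV}\end{bmatrix}\mat{A}^{-1}
\begin{bmatrix}\mat{I}&-\mat{PX}&-\mat{UY}\end{bmatrix}.
\]
In the normalized case, the norms of the blocks sum to at most $3$ along each of
the three block rows and columns of $\mat{T}$, which gives $\|\mat{T}\|\leq3$.
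Also $\|\mat{X}\|,\|\mat{Y}\|\leq N$, so
$\|\mat{T}^{-1}\|\leq N+(1+2N^2)\kappa\leq4N^2\kappa$.
\end{proof}

\section{Computing over an arbitrary field}\label{sec:exact}

Algorithm~\ref{alg:exact} carries only $z_{j-1}$ from one iteration to the next.
It reads records until they determine $z_j$, and then discards what it has
computed. One iteration may read all the remaining records, so the obvious
estimate of its cost is quadratic in $N$.

\begin{algorithm}[ht]
\caption{\texttt{LookAheadSolve}}\label{alg:exact}
\begin{algorithmic}[1]
\Require a chain system $\mat{T}z=c$ over a field
\Ensure $z_1,\dots,z_N$, written in this order
\For{$j=1\dots N$}
\State $k\leftarrow j$; read record $j$;
 $\mathcal{A}\leftarrow\{(v,v):\mat{E}_jz_{j-1}+\mat{F}_jv=c_j\}$
\While{the first component is not constant on $\mathcal{A}$}
\State $k\leftarrow k+1$; read record $k$
\State $\mathcal{A}\leftarrow\{(v,v''):\exists v',\ (v,v')\in\mathcal{A},\
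 \mat{E}_kv'+\mat{F}_kv''=c_k\}$
\EndWhile
\State $z_j\leftarrow$ the value of the first component; write $z_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:exact}
Algorithm~\ref{alg:exact} is correct and uses $O(d^2)$ registers. It reads record
$k+1$ at most $\nu_k+1$ times, and performs $O(d^\omega)$ operations per reading.
\end{proposition}

\begin{proof}
For $1\leq j\leq k+1$, let $Z_j^k$ be the space of vectors $(z_1,\dots,z_k)$ that
satisfy the homogeneous equations of the first $k$ records and
$z_1=\dots=z_{j-1}=0$. These equations are independent because $\mat{T}$ is
non-singular. Therefore
\begin{equation}\label{eq:flag}
0=Z_{k+1}^k\subseteq Z_k^k\subseteq\dots\subseteq Z_1^k,\qquad\dim Z_1^k=\nu_k.
\end{equation}

Suppose that $z_{j-1}$ is correct. After record $k$ has been read in iteration
$j$, the set $\mathcal{A}$ consists of the pairs $(z_j,z_k)$ taken from the
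solutions of records $j,\dots,k$ with this $z_{j-1}$. These solutions include the
true one, and their differences, padded with zeros, form $Z_j^k$. The loop thus
stops exactly when $Z_j^k=Z_{j+1}^k$, and it then returns the true $z_j$. It stops
at $k=N$ at the latest, since $\nu_N=0$.

Record $k+1$ is read in iteration $k+1$, and in an iteration $j\leq k$ only if
$Z_j^k\neq Z_{j+1}^k$. At most $\nu_k$ inclusions in~\eqref{eq:flag} are strict.
Lastly, $\mathcal{A}$ is stored as at most $2d$ independent equations in at most
$2d$ unknowns. Updating and testing it takes a constant number of echelon forms
of size $O(d)$.
\end{proof}

\begin{remark}
The rank profile matrix of a non-singular matrix is the permutation matrix whose
leading submatrices have the same ranks as its own \citep{DPS15}. Take that of
$\mat{T}$, with columns ordered from right to left. Then
$\dim Z_j^k-\dim Z_{j+1}^k$ is its number of pivots in block column $j$ below
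block row $k$. Iteration $j$ therefore reads down to the lowest pivot of block
column $j$. The count above is the counterpart, for running time, of the count by
which \citet{PS18} bound the size of the Bruhat generator.
\end{remark}

\begin{theorem}\label{th:exact}
Let $\mat{A}$ be a non-singular $(r_L,r_U)$-quasiseparable matrix over any field,
given by an SSS generator, and let $r=\min(r_L,r_U)$. The system $\mat{A}x=y$ can
be solved with $O(s^2)$ registers and $O((r+1)ns^{\omega-1})$ field operations,
each coefficient of the generator and of $y$ being read at most $r+1$ times.
\end{theorem}

\begin{proof}
If $r=r_U$, combine Lemma~\ref{lem:embed} and Proposition~\ref{prop:exact}.
Otherwise number the slices backwards, which exchanges the roles of $f$ and $g$
in~\eqref{eq:sss}.
\end{proof}

\section{Computing in finite precision}\label{sec:real}

On a generic input Algorithm~\ref{alg:exact} amounts to marching, and rounding
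errors may grow exponentially. A stable algorithm has to look ahead again
whenever some direction of the error has grown too much. Different directions
grow at unrelated speeds, and a slow one, which needs a long look-ahead, must not
be corrected as often as a fast one.

Throughout this section $\mat{T}z=c$ is a real chain system of width $d$ with
\[
\|\mat{T}\|\leq1,\qquad\|\mat{T}^{-1}\|\leq\kappa,\qquad\|c\|\leq1.
\]
Its solution is denoted by $z^*$, so that $\|z^*\|\leq\kappa$, and $\kappa\geq1$.
We use an integer $G\geq4$, chosen later, and set $\eta=2^{-2G}$.

\subsection{A real valued rank profile}

To record $i$ we attach the quadratic form
\[
q_i(u,v,\xi)=\eta^{-2}\|\mat{E}_iu+\mat{F}_iv-\xi c_i\|^2+\|v\|^2,
\]
where $\xi$ is a scalar. For $0\leq a<b\leq N$, let
\[
H_{a,b}(z_{a+1},\dots,z_b)=\sum_{i=a+1}^bq_i(z_{i-1},z_i,0),
\qquad\text{with }z_a=0.
\]
Let $\mat{S}_{a,b}$ be the form in $z_b$ obtained by minimizing $H_{a,b}$ over its
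other variables, that is, a Schur complement. Since
$\mat{I}\preceq H_{a,b}\preceq(1+\eta^{-2})\mat{I}$, the same bounds hold for
$\mat{S}_{a,b}$.

\begin{definition}
The profile of the system is the function
\[
w(j,b)=\log\det\mat{S}_{j,b}-\log\det\mat{S}_{0,b}\quad(0\leq j<b\leq N),
\qquad w(b,b)=+\infty.
\]
For $a<j\leq b$ we write $\mu(a,j,b)=w(j,b)-w(a,b)$.
\end{definition}

We have $w(0,b)=0$ and
\begin{equation}\label{eq:range}
w(j,b)\leq d\log(1+\eta^{-2})\leq5dG\qquad\text{for }j<b.
\end{equation}
The quantity $\mu(a,j,b)/(4G)$ takes the place of
$\dim Z_{a+1}^b-\dim Z_{j+1}^b$, the number of pivots in block columns
$a+1,\dots,j$ below block row $b$. It is no longer an integer, but it keeps the
monotonicity of a count of pivots without any error term.

\begin{lemma}\label{lem:profile}
Let $0\leq a<j<b\leq N$.
\begin{enumerate}
\item $\mu(a,j,b)\geq0$, and $\mu(a,j,b)$ is non-increasing in $b$. In
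particular $w$ is non-decreasing in its first argument and non-increasing in its
second.
\item Every $z=(z_{a+1},\dots,z_b)$ satisfies
$\|z_j\|^2\leq\kappa^2\eta^2\,2^{\mu(a,j,b)}H_{a,b}(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mat{M}_b$ be the form in $z_j$ obtained by minimizing $H_{a,b}$ over all
other variables, and let $\mat{M}_b^\circ\succeq\mat{M}_b$ be the form obtained
in the same way under the constraint $z_b=0$. Minimizing $H_{a,b}$ over all
variables except $(z_j,z_b)$ gives a matrix
\[
\begin{bmatrix}\mat{M}_b^\circ&*\\ *&\mat{S}_{j,b}\end{bmatrix}.
\]
Indeed, when $z_j=0$ the variables before $j$ are decoupled from those after $j$,
and contribute zero to the minimum. The two Schur complements of this matrix are
$\mat{S}_{a,b}$ and $\mat{M}_b$. Its determinant is thus both
$\det\mat{M}_b^\circ\det\mat{S}_{a,b}$ and $\det\mat{S}_{j,b}\det\mat{M}_b$, and
\begin{equation}\label{eq:ratio}
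2^{\mu(a,j,b)}=\det\mat{M}_b^\circ/\det\mat{M}_b\geq1.
\end{equation}
Adding the non-negative term $q_{b+1}$ shows that $\mat{M}_{b+1}\succeq\mat{M}_b$.
A vector with $z_b=0$ extends at no cost by $z_{b+1}=0$, so that
$\mat{M}_{b+1}^\circ\preceq\mat{M}_b^\circ$. Hence $\mu$ is non-increasing in $b$.
Taking $a=0$ gives the same property for $w$.

Now let $z_b=0$, and pad $z$ with zeros on both sides. Then $\mat{T}z$ vanishes
outside the records $a+1,\dots,b$, and
$H_{a,b}(z)\geq\eta^{-2}\|\mat{T}z\|^2\geq(\kappa\eta)^{-2}\|z_j\|^2$. Thus
$\mat{M}_b^\circ\succeq(\kappa\eta)^{-2}\mat{I}$. The eigenvalues of
$\mat{M}_b^{-1}\mat{M}_b^\circ$ are at least one and, by~\eqref{eq:ratio}, have
product $2^\mu$. None exceeds $2^\mu$, and therefore
$\mat{M}_b\succeq2^{-\mu}\mat{M}_b^\circ\succeq2^{-\mu}(\kappa\eta)^{-2}\mat{I}$.
\end{proof}

\subsection{Choosing the windows}

A \emph{window} $(a,b]$ is the set of records $a+1,\dots,b$. It will be used as a
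look-ahead when the algorithm is at position $a$. Assume that we can compute
values $\tilde w$ with $|\tilde w-w|\leq1$; two evaluations at the same point need
not agree. For each level $m=1,\dots,5d+1$, we follow a staircase between the
curves $w=mG$ and $w=(m+1)G$. Start from $(a_0,b_0)=(0,1)$ and, while $b_t<N$, set
\begin{align}
a_{t+1}&=\max\{i\leq b_t:\ \tilde w(i-1,b_t)<(m+1)G\},\label{eq:a}\\
b_{t+1}&=\min\{k>b_t:\ k=N\text{ or }\tilde w(a_{t+1},k)\leq mG\}.\label{eq:b}
\end{align}
The windows of level $m$ are the $(a_t,b_t]$ with $t\geq1$. Whenever $b_t<N$,
\begin{equation}\label{eq:low}
w(a_t,b_t)\leq mG+1,
\end{equation}
by~\eqref{eq:b}, or because $w(0,1)=0$. As $G\geq4$, the index $i=a_t+1$
qualifies in~\eqref{eq:a}. Both sequences are thus well defined and strictly
increasing. The definitions also give
\begin{gather}
w(a_{t+1},b_t)\geq(m+1)G-1,\qquad w(a_{t+1}-1,b_t)\leq(m+1)G+1,\label{eq:up}\\
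w(a_{t+1},k)\geq mG-1\quad\text{for }b_t\leq k<b_{t+1}.\label{eq:mid}
\end{gather}

The next two lemmas show that the windows overlap little, and that they meet
every region in which the profile has a large mass.

\begin{lemma}\label{lem:overlap}
Each record belongs to fewer than $L=1+(5d+1)(10d+1)$ windows.
\end{lemma}

\begin{proof}
The windows of one level that contain record $k$ have consecutive indices
$t_0,\dots,t_1$. For $t_0\leq t<t_1$ we have $a_t<a_{t+1}<k\leq b_t<N$.
Lemma~\ref{lem:profile}, \eqref{eq:low} and~\eqref{eq:up} yield
\[
w(a_{t+1},k)-w(a_t,k)\geq w(a_{t+1},b_t)-w(a_t,b_t)\geq G-2\geq G/2.
\]
Summing over $t$ and using~\eqref{eq:range} gives $t_1-t_0\leq10d$.
\end{proof}

\begin{lemma}\label{lem:net}
If $0\leq a<j\leq b<N$ and $\mu(a,j,b)>2G+2$, then some window $(a',b']$ satisfies
$a<a'\leq j$ and $b'>b$. In particular, for each $1\leq j<N$ there is a window of
the form $(j,b']$.
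\end{lemma}

\begin{proof}
Let $m\geq1$ be the least integer with $mG-1>w(a,b)$. By~\eqref{eq:range},
$m\leq5d+1$. Minimality gives $(m-1)G-1\leq w(a,b)$, hence $(m+1)G+1<w(j,b)$.
At level $m$, choose $t$ with $b_t\leq b<b_{t+1}$. By~\eqref{eq:mid},
$w(a_{t+1},b)>w(a,b)$, so that $a_{t+1}>a$. By Lemma~\ref{lem:profile}
and~\eqref{eq:up},
\[
w(a_{t+1}-1,b)\leq w(a_{t+1}-1,b_t)\leq(m+1)G+1<w(j,b),
\]
so that $a_{t+1}\leq j$. The window $(a_{t+1},b_{t+1}]$ is as required. The last
claim is the case $a=j-1$, $b=j$, where $\mu=+\infty$.
\end{proof}

\subsection{Least squares on a comb}

Each window is given its own copy of the unknowns that it covers. These copies
can be eliminated at once, which leaves nothing of the window to be stored.

\begin{definition}
The comb at position $j$ has a spine of variables $z_1,\dots,z_j$ and, for each
window $(a,b]$ with $a\leq j$, a branch of new variables $v_{a+1},\dots,v_b$,
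attached to the spine by $v_a=z_a$. Its cost is the quadratic form
\[
\Psi_j=\xi^2+\sum_{i=1}^jq_i(z_{i-1},z_i,\xi)
+\sum_{\text{branches}}\ \sum_{i=a+1}^bq_i(v_{i-1},v_i,\xi).
\]
We write $\Psi_j(e,\xi)$ for its value on an assignment $e$ of all spine and
branch variables, and $e_j$ for the value given to the last spine variable.
\end{definition}

\begin{lemma}\label{lem:comb}
Every assignment $e$ satisfies
$\|e_j\|\leq4L\kappa\,2^{-G}\,\Psi_j(e,0)^{1/2}$.
\end{lemma}

\begin{proof}
Put $\psi=\Psi_j(e,0)^{1/2}$. A vector $u=(u_1,\dots,u_N)$ with
$H_{0,N}(u)\leq\psi^2$ satisfies
\begin{equation}\label{eq:full}
\|u\|\leq\kappa\|\mat{T}u\|\leq\kappa\eta\psi.
\end{equation}
Applied to the spine, this settles the case $j=N$.

Let $j<N$ and $\beta_0=j$. As long as $\beta_r<N$, choose among the windows
$(a,b]$ with $a\leq j$ and $b>\beta_r$ one with the largest $a$, and call it
$(\alpha_{r+1},\beta_{r+1}]$. Let $u^{r+1}$ be the sequence of values that $e$
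takes along the spine up to $\alpha_{r+1}$, and then along this branch. If there
is no such window, set $\alpha_{r+1}=0$ and $u^{r+1}=0$, and stop. The $\alpha_r$
are non-increasing, and $\alpha_1=j$ by Lemma~\ref{lem:net}, so that $u^1_j=e_j$.
All chosen windows contain record $j+1$, hence there are fewer than $L$ of them.

Consider a chosen window with $r\geq1$ and $\beta_r<N$. Let $v=u^r-u^{r+1}$,
restricted to the indices $1,\dots,\beta_r$. Each of the two sequences has
$H_{0,\beta_r}\leq\psi^2$, and they agree up to index $\alpha_{r+1}$. Therefore
\[
H_{\alpha_{r+1},\beta_r}(v)=H_{0,\beta_r}(v)\leq4\psi^2.
\]
If $\alpha_{r+1}=j$, then $v_j=0$. Otherwise no window starts in
$(\alpha_{r+1},j]$ and ends after $\beta_r$, and Lemma~\ref{lem:net} gives
$\mu(\alpha_{r+1},j,\beta_r)\leq2G+2$. By Lemma~\ref{lem:profile}, in both cases,
\[
\|u^r_j-u^{r+1}_j\|\leq\kappa\eta\,2^{G+1}\cdot2\psi=4\kappa\,2^{-G}\psi.
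\]
The last sequence constructed is either zero, or reaches index $N$ and
obeys~\eqref{eq:full}. Summing over $r$ proves the claim.
\end{proof}

The errors of nested windows are thus added and not multiplied. This is why the
word length will not carry a factor $d$.

\subsection{The algorithm}

Algorithm~\ref{alg:real} maintains the form $\Sigma(z_j,\xi)$ obtained by
minimizing $\Psi_j$ over all its other variables. For each level it keeps the
start of the next window and the end of the previous one.

\begin{algorithm}[ht]
\caption{\texttt{CombSolve}}\label{alg:real}
\begin{algorithmic}[1]
\Require a real chain system of width $d$, an integer $G\geq4$
\Ensure approximations $\hat z_1,\dots,\hat z_N$, written in this order
\State $\Sigma\leftarrow\xi^2$; $(a[m],b[m])\leftarrow(1,1)$ for $1\leq m\leq5d+1$
\For{$j=1\dots N$}
\State read record $j$ and compute $\mat{S}_{0,j}$, from $\mat{S}_{0,j-1}$ if $j>1$
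\State $\Sigma(z_j,\xi)\leftarrow\min_{z_{j-1}}
 \bigl(\Sigma(z_{j-1},\xi)+q_j(z_{j-1},z_j,\xi)\bigr)$
\ForAll{$m$ such that $a[m]=j$ and $b[m]<N$}
\State\label{st:fwd} $b[m]\leftarrow\min\{k>b[m]:k=N\text{ or }\tilde w(j,k)\leq mG\}$
\State\label{st:branch} $\Sigma\leftarrow\Sigma+\min_{v_{j+1},\dots,v_{b[m]}}
 \sum_{i=j+1}^{b[m]}q_i(v_{i-1},v_i,\xi)$ \Comment{$v_j=z_j$}
\If{$b[m]<N$}
\State\label{st:bwd} $a[m]\leftarrow\max\{i\leq b[m]:\tilde w(i-1,b[m])<(m+1)G\}$
\EndIf
\EndFor
\State\label{st:out} write a vector $\hat z_j$ with
 $\Sigma(\hat z_j,1)\leq1+\min\Sigma(\cdot,1)$
\EndFor
\end{algorithmic}
\end{algorithm}

Every minimization is a sweep of symmetric Gaussian elimination. The terms $q_i$
are added one at a time, and a variable is eliminated once all terms containing
it have been added. The following lemma is the usual backward error analysis of
this process.

\begin{lemma}\label{lem:round}
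Let $\Phi$ be a sum of positive semidefinite forms with
$\mat{I}\preceq\Phi\preceq\Lambda\mat{I}$. Suppose that during such an elimination
at most $K$ coefficients are rounded, each with an absolute error at most
$\delta$, where $K\delta\leq\theta\leq1/2$. Then the computation is the exact
elimination of a form $\tilde\Phi$ with
$(1-\theta)\Phi\preceq\tilde\Phi\preceq(1+\theta)\Phi$, and the same inequalities
hold between their Schur complements. All pivots are at least $1/2$ and all
coefficients are $O(\Lambda)$.
\end{lemma}

\begin{proof}
A rounding adds a symmetric matrix of norm at most $\delta$ that involves only
variables not yet eliminated. It commutes with the earlier minimizations, and may
be added to $\Phi$ at the start. At each stage the total perturbation has norm at
most $\theta$, and $\Phi\succeq\mat{I}$ gives the inequalities. They are preserved
by partial minimization, so each Schur complement of $\tilde\Phi$ lies between
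$\mat{I}/2$ and $3\Lambda\mat{I}/2$. The stored form differs from such a
complement by the terms not yet added. Their sum has norm at most $\Lambda$ and
does not involve the next pivot.
\end{proof}

\begin{proposition}\label{prop:real}
Let $0<\varepsilon\leq1$ and $G=\lceil\log(18L^{3/2}\kappa^2/\varepsilon)\rceil$.
With words of $O(\log(dN\kappa/\varepsilon))$ bits, Algorithm~\ref{alg:real} writes
vectors such that $\|\hat z_j-z_j^*\|\leq\varepsilon$ for all $j$. It uses $O(d^2)$
words, reads each record $O(d^2)$ times and performs $O(Nd^5)$ operations.
\end{proposition}

\begin{proof}
We start with the cost. Write $b$ for the new value of $b[m]$.
\begin{description}
\item[Step~\ref{st:fwd}] is a forward sweep over $(j,b]$. It produces the forms
$\mat{S}_{j,k}$ and, from the stored $\mat{S}_{0,j}$, the forms $\mat{S}_{0,k}$.
\item[Step~\ref{st:branch}] is a backward sweep that eliminates
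$v_b,\dots,v_{j+1}$.
\item[Step~\ref{st:bwd}] eliminates $z_{b-1},z_{b-2},\dots$ from $H_{0,b}$. Once
$z_i,\dots,z_{b-1}$ have been eliminated, the diagonal block of $z_b$ is
$\mat{S}_{i-1,b}$, while $\det\mat{S}_{0,b}$ is known from step~\ref{st:fwd}. The
sweep stops at some $i>j$ by~\eqref{eq:low}, and so stays within the window.
\end{description}
Each sweep holds forms in $O(d)$ variables and spends $O(d^3)$ operations per
record. By Lemma~\ref{lem:overlap}, a record is read at most $3L=O(d^2)$ times.
This gives the stated time and number of words, provided that
$|\tilde w-w|\leq1$.

We turn to rounding. The forms $H_{a,b}$ and $\Psi_j$ lie between $\mat{I}$ and
$\Lambda\mat{I}$ with $\Lambda=O(L\eta^{-2})$. Take $\theta=1/(100d)$, and
$\delta=\theta/K$ for a bound $K=O(Nd^5)$ on the number of roundings. By
Lemma~\ref{lem:round}, fixed point numbers of $O(\log(\Lambda/\delta))$ bits
suffice, including for the truncation of the input. This is
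$O(\log(dN\kappa/\varepsilon))$. Any one determinant $\det\mat{S}_{a,b}$ depends
on $O(Nd^3)$ roundings, whatever the windows are. It is obtained within a factor
$(1\pm\theta)^d$ as a product of pivots, which is accumulated in floating point.
Hence $|\tilde w-w|\leq1$ holds, and so does the bound $K$. Step~\ref{st:out}
solves a positive definite system of size at most $d$, whose entries and condition
number are $O(\Lambda)$. A Cholesky factorization with $O(\log(d\Lambda))$ bits
does this to the required accuracy \citep[Chapter~10]{Hig02}.

It remains to bound the error. Let $\zeta^*$ be the assignment of the comb that
gives the value $z_i^*$ to every copy of the $i$-th unknown. Its residuals vanish
and each unknown has at most $L$ copies, so that
$\Psi_j(\zeta^*,1)\leq1+L\kappa^2\leq2L\kappa^2$. The computed $\Sigma$ is an exact
Schur complement of a form $\tilde\Psi$ between $\frac12\Psi_j$ and
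$\frac32\Psi_j$. Thus $\hat z_j$ extends to an assignment $\hat\zeta$ with
$\tilde\Psi(\hat\zeta,1)\leq1+\tilde\Psi(\zeta^*,1)$, and then
$\Psi_j(\hat\zeta,1)\leq2+6L\kappa^2\leq8L\kappa^2$. The difference
$e=\hat\zeta-\zeta^*$ satisfies
\[
\Psi_j(e,0)\leq2\Psi_j(\hat\zeta,1)+2\Psi_j(\zeta^*,1)\leq20L\kappa^2.
\]
Lemma~\ref{lem:comb} gives
$\|\hat z_j-z_j^*\|\leq18L^{3/2}\kappa^22^{-G}\leq\varepsilon$.
\end{proof}

\begin{theorem}\label{th:real}
Let $\mat{A}$ be a real non-singular matrix of order $s$ given by a normalized SSS
generator. Let $\kappa\geq\max(1,\|\mat{A}^{-1}\|)$ and $0<\varepsilon\leq1$ be
given, and let $\|y\|\leq1$. A vector $\hat x$ with
$\|\hat x-\mat{A}^{-1}y\|\leq\varepsilon$ can be written in $O(ns^4)$ operations on
$O(s^2)$ words of $O(\log(n\kappa/\varepsilon))$ bits, each input being read
$O(s^2)$ times.
\end{theorem}

\begin{proof}
Divide the chain system of Lemma~\ref{lem:embed} by $4$. Apply
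Proposition~\ref{prop:real} with $d=3s$, the bound $16N^2\kappa$ on the inverse,
and the accuracy $\varepsilon/N$.
\end{proof}

\section{Bounding the number of passes from below}\label{sec:lower}

A \emph{program with $S$ bits of memory} is a directed graph with at most $2^S$
nodes and a starting node. Each node either reads an entry of $y\in\{0,1\}^n$ and
branches on it, or writes a pair (index, value), or halts. The program solves
$\mat{A}x=y$ if, for every such $y$, it writes each $x_i$ once and correctly, in
any order. It may depend arbitrarily on $\mat{A}$, and only its readings are
counted.

Let $n=m^s$ with $m\geq2$. For $0\leq\ell\leq s$, cut $\{1,\dots,n\}$ into
consecutive \emph{cells} of level $\ell$, of length $m^\ell$. A cell of level
$\ell\geq1$ has $m$ children of level $\ell-1$. Let $\mat{K}_\ell$ be the block
diagonal matrix with a block of ones on each cell of level $\ell$, and let
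\[
\mat{B}=\mat{K}_0+\mat{K}_1+\dots+\mat{K}_s.
\]
We assume that the field has characteristic zero, or a characteristic $p>s+1$ that
divides $m$.

\begin{lemma}\label{lem:hard}
The matrix $\mat{B}$ is non-singular. Its inverse $\mat{A}$ is a linear combination
of the $\mat{K}_\ell$, and is $(s,s)$-quasiseparable.
\end{lemma}

\begin{proof}
We have $\mat{K}_0=\mat{I}$ and
$\mat{K}_k\mat{K}_\ell=\mat{K}_\ell\mat{K}_k=m^k\mat{K}_\ell$ for $k\leq\ell$, so
these matrices span a commutative algebra. In characteristic zero $\mat{B}$ is a
positive definite integer matrix. In characteristic $p$, the matrix
$\mat{B}-\mat{I}$ is a sum of commuting nilpotent matrices. In both cases
$\mat{B}$ has an inverse, which lies in the algebra. Finally $\mat{K}_0$ is
diagonal and each other $\mat{K}_\ell$ is $(1,1)$-quasiseparable.
\end{proof}

\begin{theorem}\label{th:lower}
Under this assumption on the field, a program with $S$ bits of memory that solves
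$\mat{A}x=y$ for $\mat{A}=\mat{B}^{-1}$ makes, on average over $y\in\{0,1\}^n$, at
least
\[
(s+1)n-sn\,\frac{S+\log(sn+1)+2}{n^{1/s}}
\]
readings. In particular, if it never makes more than $sn$ readings, then
$S\geq n^{1/s}/s-\log(sn+1)-2$.
\end{theorem}

\begin{proof}
Let $y$ be uniformly random. For a cell $C$, let $\tau(C)$ be the first time at
which an entry $x_i$ with $i\in C$ is written. All entries of $\mat{B}$ belong to
$\{1,\dots,s+1\}$ and are non-zero in the field. Hence all of $y$ is read before
the first writing, which accounts for $n$ readings.

Fix a cell $C$ of level $\ell\geq1$. For $i$ in a child $C'$ of $C$, we have
\[
x_i=\gamma_C(y)+\lambda_i(y),\qquad
\gamma_C(y)=\sum_{k\geq\ell}(\mat{K}_ky)_i,\qquad
\lambda_i(y)=\sum_{k<\ell}(\mat{K}_ky)_i.
\]
The term $\gamma_C$ does not depend on $i\in C$, and takes at most $sn+1$ values.
The linear form $\lambda_i$ involves only the entries of $C'$, each with a non-zero
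coefficient. Call a child $C'$ with $\tau(C')>\tau(C)$ \emph{skipped} if one of its
entries is not read between the times $\tau(C)$ and $\tau(C')$. We show that few
children are skipped.

Fix a node $\sigma$ and a value $\gamma$, and run the program from $\sigma$ on
$y$. A \emph{guess} is the first writing of this run in some child $C'$, if it
occurs before the run has read all of $C'$. A guess at index $i$ is \emph{right} if
its value is $\gamma+\lambda_i(y)$. Condition on the readings made before a guess,
and on the earlier guesses being right. The latter events involve only other
children, so the unread entries of $C'$ are still independent and uniform. Flipping
one of them changes $\lambda_i(y)$, and the guess is right with probability at most
$1/2$. The probability that there are $h$ guesses and that the first $h$ are right
is therefore at most $2^{-h}$.

In the actual run, take for $\sigma$ the node that follows the writing at time
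$\tau(C)$, and take $\gamma=\gamma_C(y)$. Every guess is then right, and each
skipped child produces one. Put $u=S+\log(sn+1)$. A union bound over
$(\sigma,\gamma)$ shows that at least $h$ children are skipped with probability at
most $2^{u-h}$. Their expected number is at most
$\sum_{h\geq1}\min(1,2^{u-h})\leq u+1$. Exactly one child has $\tau(C')=\tau(C)$.
On average, at least $m-u-2$ children $C'$ are thus read entirely between
$\tau(C)$ and $\tau(C')$.

Summing over the cells of level $\ell$ accounts for $n(1-(u+2)/m)$ readings. The
cells $C_s\supset\dots\supset C_0$ that contain a given entry satisfy
$\tau(C_s)\leq\dots\leq\tau(C_0)$. The readings of this entry counted at different
levels therefore occur in disjoint time intervals, all after the first writing.
Adding the $s$ levels and the first $n$ readings gives the bound.
\end{proof}

Over $\mathbb{F}_p$, Theorem~\ref{th:exact} yields a program with
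$O(s^2\log p+\log n)$ bits and at most $(s+1)n$ readings, so the constant $s+1$ is
exact. Over the reals we have $\mat{I}\preceq\mat{B}\preceq2n\mat{I}$, and $x$ is an
integer vector, which is recovered by rounding any approximation with error less
than $1/2$. The bound therefore also holds for approximate solvers on systems of
condition number at most $2n$.

It also separates quasiseparable matrices from those that have low rank only along
a recursive splitting.

\begin{corollary}\label{cor:hier}
For each constant $c\geq1$ and infinitely many $n$, there is a non-singular
rational matrix whose off-diagonal blocks in the recursive binary splitting all
have rank at most one, and on which every solver with $(\log n)^c$ bits of memory
makes $\Omega(n\log n/\log\log n)$ readings.
\end{corollary}

\begin{proof}
Let $m$ be a power of two. Each $\mat{K}_\ell$ is constant on each of these blocks,
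and so is $\mat{A}$ by Lemma~\ref{lem:hard}. Take $s=\lfloor m^{1/(c+1)}\rfloor$.
Then $(\log n)^c=(s\log m)^c=o(m)$ and $s=\Theta(\log n/\log\log n)$, and
Theorem~\ref{th:lower} applies.
\end{proof}

\section{Computing gradients}\label{sec:grad}

Consider differentiable maps $\Phi_t$ and a recurrence
\[
v_t=\Phi_t(v_{t-1},u_t),\qquad v_t,u_t\in\mathbb{R}^s,\quad1\leq t\leq N,
\]
where $v_0$ and the controls $u_t$ are read-only. We want the gradients of a
differentiable scalar function $\varphi(v_N)$ with respect to all the $u_t$. The
reverse mode \citep{BS83} does this in linear time by storing the whole trajectory.

\begin{theorem}\label{th:grad}
In exact real arithmetic with zero tests, the gradients with respect to
$u_1,\dots,u_N$ can be written in this order
\begin{enumerate}
\item with $O(s^2)$ registers, at most $s+1$ evaluations of $\varphi$ and of each
$\Phi_t$ together with their Jacobians, and $O(Ns^{\omega+1})$ other operations;
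\item with $O(s)$ registers, $O(Ns^4)$ evaluations of one of these maps together
with one directional derivative, and $O(Ns^5)$ other operations.
\end{enumerate}
In both cases the registers are in addition to those used by one evaluation.
\end{theorem}

\begin{proof}
Let $\mat{J}_t=\partial\Phi_t/\partial v$ along the trajectory. The gradient with
respect to $u_t$ is $(\partial\Phi_t/\partial u)^Tz_t$, where
\[
z_{t-1}-\mat{J}_t^Tz_t=0\quad(2\leq t\leq N),\qquad z_N=\nabla\varphi(v_N).
\]
Leave the first record without equations, and put the last equation in record $N$.
This is a chain system of width $2s$ with $\nu_k\leq s$. Iteration $j$ of
Algorithm~\ref{alg:exact} reads consecutive records starting at $j$, and these are
regenerated by running the recurrence from a saved copy of $v_{j-1}$. The first
evaluation of the iteration also supplies $v_j$ and $\partial\Phi_j/\partial u$.
Proposition~\ref{prop:exact} proves the first claim.

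For the second, let $\ell_j$ be the number of records read in iteration $j$, so
that $\sum_j\ell_j\leq(s+1)N$. For $k\geq j$ put
$\mat{X}_k=\mat{J}_k\cdots\mat{J}_{j+1}$ and $\mat{Y}_k=\mat{X}_k\mat{J}_j$, with
$\mat{X}_j=\mat{I}$. Starting from $v_{j-1}$, either matrix is applied to a vector
with $O(s)$ registers and $O(k-j+1)$ evaluations. Its transpose is applied with $s$
such products. In particular $z_j=\mat{X}_N^T\nabla\varphi(v_N)$ can be computed
directly, and we do so for $j=1$.

For $j\geq2$ we have $z_{j-1}=\mat{Y}_k^Tz_k$ and $z_j=\mat{X}_k^Tz_k$. If
$\mat{Y}_kh=\mat{X}_ke$ for a canonical basis vector $e$, then
$e^Tz_j=h^Tz_{j-1}$. These $s$ systems are all solvable exactly when
$\ker\mat{Y}_k^T\subseteq\ker\mat{X}_k^T$. For $k<N$ this is the stopping condition
of Algorithm~\ref{alg:exact}, and it stays true when $k$ increases. We try the
lengths $k-j+1=1,2,4,\dots$ until it holds, and use the direct formula if $k$
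reaches $N$. The lengths tried sum to $O(\ell_j)$. Each system is solved, or found
inconsistent, by conjugate gradients on its normal equations. In exact arithmetic
this takes at most $s$ iterations and $O(s)$ registers \citep{HS52}. A trial thus
costs $O(s^3)$ products by $\mat{X}_k$ or $\mat{Y}_k$, each with $O(s)$ other
operations, and $z_j$ is found in $O(s^3\ell_j)$ evaluations. The gradient with
respect to $u_j$ takes $s$ more. Summing over $j$ completes the proof.
\end{proof}

Theorem~\ref{th:grad} does not contradict the optimality of checkpointing, since
the trajectory is never produced in reverse order. It is a statement on exact
arithmetic only: Algorithm~\ref{alg:real} scans its windows in both directions, and
does not apply as it stands to records that can only be regenerated forwards. We
also do not know whether its $O(s^2)$ passes can be lowered to $O(s)$.

\end{document}
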